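# Shadows of perturbed polyhedra and a sequential method for fractional problems without pseudoconcavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We maximize the sum of a linear and a linear fractional function, with no generalized concavity assumption. The feasible set is a polyhedron in $\mathbb R^n$ all of whose $m$ inequalities are normalized and then perturbed by Gaussian noise of standard deviation $\sigma$. Put $K=n^{3/2}\ln m\,(\sigma^{-1}+\sqrt{n\ln m})$. We prove that a simplex-like procedure solves the perturbed problem exactly, with at most six linear programs and $O(K\ln K)$ expected pivots. We also prove that the projection of the perturbed polyhedron on any fixed subspace of dimension $k\ge2$ has at most $(CK)^{k-1}$ vertices in expectation, where $C$ is an absolute constant. The exponent $k-1$ of $1/\sigma$ cannot be lowered, already for $n=2k$. For $k=2$ this shows that the noise exponent in the shadow bound of Spielman and Teng, known to lie between $1/2$ and $3/2$, is equal to $1$.

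**Key words:** Fractional programming, parametric simplex method, smoothed analysis, shadows of polyhedra.

**Mathematics Subject Classification** 90C32, 90C05, 52B05, 68Q87

## 1 Introduction

By the transformation of Charnes and Cooper [7], maximizing a sum of two linear ratios over a polyhedron amounts to maximizing

$$f(x)=h^Tx+\frac{c^Tx+c_0}{d^Tx+d_0}.\tag{1.1}$$

This function is affine on each level set of its denominator. Several methods exploit this by following a parametric linear program through the levels ([5, 12, 14]). Carosi and Martein [6] characterize the pseudoconcavity of $f$ on the half-space where the denominator is positive. They show that it forces $\{h,c,d\}$ to have rank at most two, and they derive a simple sequential method. They leave the extension of their approach to the general case as an open problem.

In the worst case one cannot expect an efficient extension. The general problem is NP-hard [15], and even an ordinary parametric linear program may have exponentially many stability intervals [16]. For the simplex method itself, the standard answer to such examples is the smoothed analysis of Spielman and Teng [17], in which arbitrary constraints are slightly perturbed at random. Its central quantity is the number of vertices of a *shadow*, that is, of the projection of the feasible set on a fixed plane.

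For this quantity, Dadush and Huiberts [8] obtained a bound with leading term $\sigma^{-2}n^2\sqrt{\ln m}$. Huiberts, Lee and Zhang [10] obtained the leading term $\sigma^{-3/2}n^{13/4}\ln^{7/4}m$, together with a lower bound of order $\sigma^{-1/2}$ up to logarithmic factors. To our knowledge, these were the best exponents of $\sigma$ for a fixed plane. Bach and Huiberts [2] reached the exponent $1/2$ for linear programming by randomizing the plane. Kelner and Nikolova [11] bounded shadows of higher dimension for integral polytopes with bounded coordinates, again by randomizing the subspace.

In fractional programming the subspace is dictated by the objective. The rank condition of [6] says that pseudoconcave problems depend on a planar shadow, while the general problem depends on a three-dimensional one. This leads us to fixed subspaces of arbitrary dimension. In the perturbation models of Section 2, and with

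$$K=n^{3/2}\ln m\,\big(\sigma^{-1}+\sqrt{n\ln m}\big),$$

we prove the following.

- A shadow of dimension $k\ge 2$ has at most $(CK)^{k-1}$ vertices in expectation (Theorem 3.1).
- For fixed $k$, $n=2k$ and small $\sigma$, this bound is attained up to a power of $\ln(1/\sigma)$ (Theorem 3.2).
- When the matrix and the right-hand side are both perturbed, the sequential method maximizes any function (1.1) with at most six linear programs and $O(K\ln K)$ expected pivots (Theorem 4.1). Up to a logarithm, this is the same bound as in the pseudoconcave case.
- In the same model, a sum of any fixed number of ratios can be maximized exactly, whenever the feasible set is bounded, with one linear program and an expected number of operations polynomial in $m$, $n$ and $1/\sigma$ (Theorem 4.2).

From [2, 10] we take the idea that a typical optimal basis has multipliers and slacks bounded away from zero. We carry it out in homogeneous coordinates and replace the planar counting of lengths and angles by a packing argument of the type used in [4, 9].

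## 2 On the bases of a perturbed polyhedron

Let $m>n\ge2$ and

$$S=\{x\in\mathbb R^n:\ a_i^Tx\le b_i,\ i=1,\dots,m\},\qquad v_i=(a_i,-b_i)\in\mathbb R^{n+1}.$$

We consider the two models of [17].

- In the *full model*, the $v_i$ are independent Gaussian vectors with covariance $\sigma^2I$ and arbitrary means of norm at most $1$.
- In the *unit model*, the same is assumed of the $a_i$, and $b_i=1$.

Sign constraints, if present, are among the $m$ inequalities and are perturbed like the others. Subspaces and objective functions are fixed before the perturbation. Operations are counted in exact real arithmetic. The letter $C$ denotes absolute constants.

Let $W\subseteq\mathbb R^n$ be a subspace of dimension $k\ge2$, let $\pi$ be the orthogonal projection on $W$, and let $N_W$ be the number of vertices of $\pi S$. For an index set $J$, let $A_J$ be the matrix with rows $a_i^T$, $i\in J$. We call a set $I$ of $n$ indices a *shadow basis* if $A_I$ is invertible, $x_I=A_I^{-1}b_I\in S$, and $A_I^T\lambda\in W$ for some $\lambda\ge0$ with $\sum\lambda_i=1$.

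**Lemma 2.1** *With probability one, if $S\neq\emptyset$ then:*

*i) $S$ is pointed, $n$-dimensional and simple;*

*ii) $\pi$ is one-to-one on the set of maximizers over $S$ of each nonzero $g\in W$;*

*iii) $I\mapsto\pi x_I$ is a bijection from the shadow bases onto the vertices of $\pi S$.*

**Proof** Almost surely any $n+1$ of the $v_i$ are linearly independent, and so are any $n$ vectors chosen among the $a_i$ and a fixed basis of $W$. This gives i). It also shows that, if a nonzero $g\in W$ is a combination of the $a_i$, $i\in J$, then $|J|>n-k$ and these $a_i$ together with $W$ span $\mathbb R^n$. Taking for $J$ the support of the optimal multipliers gives ii).

Every vertex of $\pi S$ is exposed by a nonzero $g\in W$, and an optimal basis for $g$ is a shadow basis. Conversely, let $I$ be a shadow basis, let $g=A_I^T\lambda$, and let $J$ be the support of $\lambda$. Write $\sum_{i\in I}a_i=g'+\sum_{i\in J}\gamma_ia_i$ with $g'\in W$. For small $t>0$, the vector $g+tg'\in W$ is a strictly positive combination of the $a_i$, $i\in I$, so $x_I$ is its only maximizer. Hence $\pi x_I$ is a vertex of $\pi S$ and has no other preimage in $S$. □

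Set

$$\Lambda=2n\ln m,\qquad \delta=e^{-\Lambda}=m^{-2n}.$$

In proving upper bounds we may and shall assume $\sigma\le\Lambda^{-1/2}$. Indeed, multiplying all random data by a positive factor smaller than one preserves the bound on the means, and leaves $S$ unchanged (full model) or dilates it (unit model). Put

$$\tau=\frac{\sigma}{\sqrt{n\Lambda}},\qquad \alpha=\frac{\tau}{2n},\qquad \beta=\frac{\sigma}{20\Lambda\sqrt{\ln m}},\qquad \varepsilon_0=\frac{\alpha\beta}{16}.\tag{2.1}$$

Then $\varepsilon_0^{-1/2}\le CK$, where $K$ may be computed with the original value of $\sigma$.

We use the inequality $\Pr(\chi^2_\nu>\nu+2\sqrt{\nu\Lambda}+2\Lambda)\le e^{-\Lambda}$ of [13]. Since $n+1\le\Lambda$, it shows that each row is perturbed by at most $\sigma\sqrt{5\Lambda}\le\sqrt5$, except with probability $\delta$. So, outside an event of probability at most $m\delta$,

$$\|v_i\|\le4\quad\text{for all }i.\tag{2.2}$$

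The next lemma makes multipliers large without changing the point they certify. Related dilation arguments occur in [8, 17].

**Lemma 2.2** *Let $1\le|J|\le n$ and let $z$ be the centroid of the $v_i$, $i\in J$. Let $T$ replace $v_i$ by $v_i'=v_i+\tau(v_i-z)$ for $i\in J$ and leave the other rows unchanged. Then:*

*i) $T$ preserves the span of the $v_i$, $i\in J$, and every convex combination of them is a convex combination of the $v'_i$, $i\in J$, with all coefficients at least $\alpha$;*

*ii) $\Pr(E)\le e^{13}\Pr(T(E))+2\delta$ for every Borel set $E$ of data.*

**Proof** i) The map $T$ multiplies the rows in $J$ by an invertible matrix. If $\sum\lambda_i=1$, then

$$\sum_{i\in J}\lambda_iv_i=\sum_{i\in J}\frac{\lambda_i+\tau/|J|}{1+\tau}\,v_i' .$$

ii) Note that $T$ preserves the condition $b_i=1$ of the unit model. In either model, collect the random entries in a vector $X=\bar X+\sigma G$, with $G$ standard normal. Then $T=\mathrm{Id}+\tau\Pi$, where $\Pi$ is an orthogonal projection of rank $\nu\le n^2$ and $\|\Pi\bar X\|\le\sqrt n$. Put $w=\tau\Pi\bar X/\sigma$, so that $\|w\|\le\Lambda^{-1/2}$. A change of variables gives $\Pr(T(E))=\mathbb E[1_E(X)e^{\ell}]$, where

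$$\ell=\nu\ln(1+\tau)-\Big(\tau+\frac{\tau^2}2\Big)\|\Pi G\|^2-(1+\tau)w^TG-\frac{\|w\|^2}2 .$$

Outside an event of probability at most $2\delta$, we have $\|\Pi G\|^2\le\nu+2n\sqrt\Lambda+2\Lambda$ and $w^TG\le\sqrt2$. Using $\ln(1+\tau)\ge\tau-\tau^2/2$, $\tau\le1/(\sqrt n\Lambda)$ and $n\le\Lambda$, we then get

$$\ell\ge-\nu\tau^2-2\tau(2n\sqrt\Lambda+2\Lambda)-3-1\ge-13.$$

This proves ii). □

The following lemma does the same for slacks. Its first part is a variant of the slack estimates in [2, 10].

**Lemma 2.3** *Let $j$ range over at most $m$ indices.*

*i) If the $\xi_j$ are independent normal variables with a common variance at least $\sigma^2$, then*

$$\Pr(\max_j\xi_j\le0)\le e\Pr(\max_j\xi_j\le-\beta)+\delta .$$

*ii) Let $\xi_j(s)=X_j+sZ_j$, where all the $X_j,Z_j$ are independent normal variables of variance $\sigma^2$. Let $\Sigma$ be an interval, and let $p(t)$ be the probability that $\max_j\xi_j(s)\le-t$ for some $s\in\Sigma$. Then $p(0)\le e^2p(\beta)+4m\delta$.*

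**Proof** i) Rescale to variance $1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi(z)=-\ln\Phi(-z)$ and $\kappa=5\sqrt{\ln m}$. We claim that $\psi'\le\kappa\psi+1/m$. Recall that, for $z\ge0$, $\varphi(z)\le(1+z)\Phi(-z)$ and $\Phi(-z)\le\frac12e^{-z^2/2}$.

- For $z\ge0$, we have $\psi'(z)\le1+z\le2(\ln2+z^2/2)\le2\psi(z)$.
- For $-\sqrt{2\ln m}\le z<0$, we have $\psi'(z)\le2\varphi(z)\le2(1+|z|)\Phi(z)\le\kappa\psi(z)$.
- For $z<-\sqrt{2\ln m}$, we have $\psi'(z)\le2\varphi(z)\le1/m$.

Consequently $\Psi(t)=-\ln\Pr(\max_j\xi_j\le-t)=\sum_j\psi(t+\mathbb E\xi_j)$ satisfies $\Psi'\le\kappa(\Psi+1)$. If $\Psi(0)>\Lambda$ there is nothing to prove. Otherwise, for $0\le t\le1/(4\kappa\Lambda)$,

$$\Psi(t)-\Psi(0)\le(\Lambda+1)(e^{\kappa t}-1)\le4\Lambda\kappa t\le1,$$

and i) follows.

ii) By monotone convergence we may take $\Sigma=[s_0,s_1]$. Consider the smallest $s\in\Sigma$ with $\max_j\xi_j(s)\le-t$. Either it is $s_0$, or it satisfies $\xi_j(s)=-t$ for an almost surely unique $j$ with $Z_j<0$. Let $\varphi_j$ be the density of $X_j$ and put $q_j(s,t)=\Pr(\max_{i\ne j}\xi_i(s)\le-t)$. Then

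$$p(t)=\Pr(\max_j\xi_j(s_0)\le-t)+\sum_j\mathbb E\Big[1_{\{Z_j<0\}}|Z_j|\int_{s_0}^{s_1}\varphi_j(-t-sZ_j)\,q_j(s,t)\,ds\Big].$$

Part i) applies to the first term and to each $q_j(s,\cdot)$. Moreover, $\varphi_j(x)\le e\,\varphi_j(x-\beta)$ whenever $|x-\mathbb EX_j|\le\sigma\sqrt{2\Lambda}$, and the remaining values of $X_j$ have probability at most $2\delta$. So the $j$-th term at $t=0$ is at most $3\delta$ plus $e^2$ times its value at $t=\beta$. Summing gives ii). □

## 3 The size of a shadow

We begin with a deterministic packing lemma.

**Lemma 3.1** *Let $k\ge2$ and $0<\varepsilon\le1$. Let $u_i,y_i\in\mathbb R^{k+1}$, $i=1,\dots,N$, have norm at most $1$ and satisfy*

$$u_i^Ty_i=0,\qquad u_i^Ty_j\le-\varepsilon\quad(i\ne j).$$

*i) We have $N\le(C/\sqrt\varepsilon)^{k-1}$.*

*ii) If $k=3$ and all the $y_i$, or all the $u_i$, lie within distance $\varepsilon^2/8$ of one linear hyperplane, then $N\le C/\sqrt\varepsilon$.*

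**Proof** We may assume $N\ge2$, so that no vector is zero.

i) Normalizing the vectors preserves the hypotheses. Cover the unit sphere by at most $9^{k+1}$ sets of diameter at most $1/2$. This splits the indices into at most $81^{k+1}$ classes, in each of which all the $u_i$ lie in one set and all the $y_i$ lie in one set.

Fix a class and a pair $(u,y)$ in it. The vectors $u,y$ are orthonormal. Divide $u_i$ by $u_i^Tu$ and $y_i$ by $y_i^Ty$. These numbers lie in $[7/8,1]$, so the displayed relations still hold. Now

$$u_i=u+p_i+s_iy,\qquad y_i=r_iu+q_i+y,$$

where $p_i,q_i$ have norm at most $1$ and belong to $\{u,y\}^\perp\cong\mathbb R^{k-1}$. For $i\ne j$,

$$(p_i-p_j)^T(q_i-q_j)=(u_i-u_j)^T(y_i-y_j)\ge2\varepsilon .$$

Since $\|p+q\|^2\ge4p^Tq$, the points $p_i+q_i$ are at mutual distance at least $\sqrt{8\varepsilon}$. They lie in a ball of radius $2$, so by comparing volumes there are at most $(3/\sqrt\varepsilon)^{k-1}$ of them. As $k+1\le3(k-1)$, this gives i).

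ii) By symmetry, suppose that the $y_i$ are close to the hyperplane. Project all vectors on it. Each product $u_i^Ty_j$ changes by at most $\varepsilon^2/8$, so the new $u_i$ have norm at least $\varepsilon/2$. Next, subtract from each $y_i$ its component along $u_i$, which has norm at most $\varepsilon/4$. The resulting vectors satisfy the hypotheses in $\mathbb R^3$ with $\varepsilon/2$ in place of $\varepsilon$, and i) applies. □

**Theorem 3.1** *In both models, for every $\sigma>0$ and every fixed subspace $W$ of dimension $k\ge2$,*

$$\mathbb E\,N_W\le(CK)^{k-1}.$$

**Proof** Fix a set $I$ of $n$ indices. Put $y_I=(x_I,1)/\|(x_I,1)\|$ in the full model and $y_I=(x_I,1)/\|x_I\|$ in the unit model. Consider three events.

- $E_I$: the set $I$ is a shadow basis.
- $E_I'$: in addition, $\lambda$ can be chosen with all $\lambda_i\ge\alpha$.
- $E_I''$: in addition, $v_j^Ty_I\le-\beta$ for all $j\notin I$.

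The map $T$ of Lemma 2.2, applied to $I$, changes neither $x_I$ nor the rows outside $I$. Hence $T(E_I)\subseteq E_I'$. Conditionally on the rows in $I$, the variables $v_j^Ty_I$, $j\notin I$, are independent and normal with variance $\sigma^2$. Lemmas 2.2 and 2.3 i) therefore give

$$\Pr(E_I)\le e^{13}\Pr(E_I')+2\delta\le e^{14}\Pr(E_I'')+C\delta .$$

Let $N''$ be the number of sets $I$ for which $E_I''$ holds. There are at most $m^n$ sets $I$, so Lemma 2.1 yields $\mathbb EN_W\le C\,\mathbb EN''+C$. The event that (2.2) fails contributes at most $m^{n+1}\delta\le1$ to $\mathbb EN''$.

Assume (2.2). For each $I$ counted by $N''$, put $u_I=\sum_{i\in I}\lambda_iv_i$. This vector belongs to $U=W\times\mathbb R$ and has norm at most $4$. Also $\|y_I\|\le4$. This is clear in the full model. In the unit model, $a_i^Tx_I=1$ for $i\in I$, whence $\|y_I\|^2=1+\|x_I\|^{-2}\le\|v_i\|^2$.

We have $u_I^Ty_I=0$. If $I'\ne I$ is also counted, then $I\setminus I'\ne\emptyset$ and

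$$u_I^Ty_{I'}=\sum_{i\in I\setminus I'}\lambda_i\,v_i^Ty_{I'}\le-\alpha\beta.\tag{3.1}$$

These products do not change when the $y_I$ are projected on $U$, which has dimension $k+1$. Dividing all vectors by $4$ and applying Lemma 3.1 i), we obtain $N''\le(C/\sqrt{\varepsilon_0})^{k-1}$. Since $\varepsilon_0^{-1/2}\le CK$, the theorem follows. □

In (3.1), one factor $\sigma$ comes from the slacks and one from the multipliers. Both losses really occur. To show this we perturb a product of two polyhedra, each approximating a ball, and project it on the first factor. Deterministic deformations of products are known to have large shadows [1]. Here the noise itself supplies the deformation.

**Theorem 3.2** *For every $k\ge2$ there are constants $c_k,C_k>0$ with the following property. For all sufficiently small $\sigma$, each of the two models has an instance with $n=2k$ and $m\le C_k\sigma^{-(k-1)/2}$, and a fixed subspace $W$ of dimension $k$, such that*

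$$\mathbb E\,N_W\ge c_k\Big(\sigma\sqrt{\ln(1/\sigma)}\Big)^{-(k-1)} .$$

**Proof** In this proof the constants in $O(\cdot)$ depend only on $k$. Choose a large constant $B=B(k)$, then take $\sigma$ small, and put

$$\rho=B\sigma\sqrt{\ln(1/\sigma)},\qquad \eta=\sqrt{B\rho}.$$

Let $\mathcal P$ be a maximal $4\eta$-separated subset of the unit sphere of $\mathbb R^k$. Its cardinality $M$ is of order $\eta^{-(k-1)}$. For $p\in\mathcal P$, let $t_{p,1},\dots,t_{p,k}$ be unit vectors forming a regular simplex centred at the origin of $p^\perp$. In the variables $(x,x')\in\mathbb R^k\times\mathbb R^k$, consider the $m=(k+1)M$ inequalities

$$(p+\eta t_{p,l})^Tx\le1\quad(p\in\mathcal P,\ l=1,\dots,k),\qquad q^Tx'\le1\quad(q\in\mathcal P).$$

Let $W=\mathbb R^k\times\{0\}$, and perturb the system with standard deviation $2\sigma$. Halving the random data turns it into an instance of the chosen model and does not change $N_W$. For $B$ large and $\sigma$ small, the event $G$ that no row is perturbed by more than $\rho$ in norm has probability at least $1-2^{-k-1}$.

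For $p,q\in\mathcal P$, let $J(p,q)$ consist of the $k$ inequalities of the first group belonging to $p$ and the inequality of the second group belonging to $q$.

*On the event $G$, there is a point of $S$ whose active set is exactly $J(p,q)$.* We look for it in the form

$$x=(1+s)p+w/\eta,\qquad x'=(1+s')q,\qquad w\perp p .$$

Without noise, the $k+1$ equations read $s+t_{p,l}^Tw=0$ and $s'=0$. The matrix of this system has an inverse of norm $O(1)$. The noise changes the right-hand side by $O(\rho)$ and the matrix by $O(\rho/\eta)$, which tends to zero with $\sigma$. So the perturbed equations have a solution with $\|(s,w,s')\|=O(\rho)$. In particular $\|x\|,\|x'\|\le2$, and at this point the noise changes every slack by $O(\rho)=O(\eta^2/B)$.

Let $a=p'+\eta t_{p',l}$, where $D=\|p-p'\|\ge4\eta$. Then

$$a^Tp\le1-\frac{D^2}2+\eta D\le1-\frac{D^2}4,\qquad a^T(x-p)=s\,a^Tp+\frac{(a-p)^Tw}{\eta}=O\Big(\frac{D^2}B\Big).$$

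For $q'\ne q$ we have $q'^Tx'\le1-8\eta^2+O(\eta^2/B)$. For $B$ large, all the inequalities outside $J(p,q)$ are therefore strict, as claimed.

*With probability $2^{-k}$, a strictly positive combination of the $a_i$, $i\in J(p,q)$, lies in $W$.* Let $g_1,\dots,g_k$ be the $x'$-parts of the $k$ rows belonging to $p$. They are independent centred Gaussian vectors, and they are independent of the $x'$-part $\tilde q$ of the last row. Almost surely the equation $\tilde q+\sum_l\lambda_lg_l=0$ has a unique solution, with no zero component. By the symmetries $g_l\mapsto-g_l$, its $2^k$ sign patterns are equally likely.

So the expected number of pairs $(p,q)$ having both properties is at least $2^{-k-1}M^2$. For such a pair, the face of $S$ on which $J(p,q)$ is active has a vertex, and the basis of this vertex is a shadow basis. A basis has only $4^k$ subsets. Hence $\mathbb EN_W\ge4^{-k}2^{-k-1}M^2$, and $M^2$ is of order $(\sigma\sqrt{\ln(1/\sigma)})^{-(k-1)}$. □

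**Remark 3.1** *In these instances $\ln m=O(\ln(1/\sigma))$, so the two theorems agree up to a power of $\ln(1/\sigma)$. In particular, the exponent $1/2$ obtained in [2] for a randomized plane does not hold for a fixed plane.*

## 4 Sequential methods

In this section we work in the full model.

### 4.1 A linear and a linear fractional function

Let $f$ be given by (1.1) with $d\ne0$, and consider the problem

$$P:\quad\sup f(x),\qquad x\in S,\quad d^Tx+d_0>0 .$$

Solving $P$ means finding its supremum and, if the supremum is attained, a maximum point. If $\{h,c,d\}$ has rank one, then $f$ depends only on $d^Tx$, whose range is found by two linear programs. We therefore assume that the rank is two or three.

Maximizing $f$ on the level $\theta>0$ of the denominator is the linear program

$$P(\theta):\quad\max\ (\theta h+c)^Tx,\qquad x\in S,\quad d^Tx+d_0=\theta .$$

Almost surely, for every set $J$ of $n-1$ indices, the vectors $d$ and $a_i$, $i\in J$, are independent. The equations

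$$A_Jx=b_J,\qquad d^Tx+d_0=\theta,\qquad A_J^T\lambda+\mu d=\theta h+c$$

then define affine functions $x_J(\theta)$, $\lambda_J(\theta)$, $\mu_J(\theta)$. The basis $J$ is optimal on

$$\Theta_J=\{\theta>0:\ x_J(\theta)\in S,\ \lambda_J(\theta)\ge0\}.$$

We call $\Theta_J$ a *stability interval* if its interior is nonempty. We call $\theta$ *exceptional* if $\theta h+c$ is a multiple of $d$. There is at most one exceptional level, and there is none in rank three.

**Lemma 4.1** *With probability one:*

*i) if $\Theta_J$ contains a non-exceptional level, it is a stability interval;*

*ii) in the interior of a stability interval the optimal basis is unique;*

*iii) the bases of two stability intervals that meet at a non-exceptional level differ by one primal or dual simplex pivot.*

**Proof** Fix $J$. Consider the components of $\lambda_J(\theta)$ and the slacks at $x_J(\theta)$ of the rows outside $J$. We claim that, almost surely, none of these affine functions vanishes identically and no two vanish at the same non-exceptional level.

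For the slacks alone, this follows from the general position used in Lemma 2.1. At a fixed non-exceptional level, all multipliers are almost surely nonzero. So each multiplier has at most one zero, and this zero depends only on the matrix $A$. Since $b_j$ has a density and is independent of the other data, the $j$-th slack almost surely does not vanish there. Finally, if two multipliers vanish, then $\theta h+c-\mu d$ lies in the span of $n-3$ of the $a_i$. Almost surely this span meets $\operatorname{span}\{h,c,d\}$ only at $0$, so $\theta$ is exceptional. This proves the claim, and i) follows.

In the interior of a stability interval all these functions are positive, which gives ii).

Let $\Theta_J$ and $\Theta_{J'}$ meet at a non-exceptional level. Exactly one of the functions belonging to $J$ vanishes there. If it is the slack of row $j$, the primal optimum is unique, so $J'\subset J\cup\{j\}$, and the dual ratio test determines $J'$. If it is the multiplier of row $i$, the dual optimum is unique, so $J'\supset J\setminus\{i\}$, and the primal ratio test determines $J'$. □

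Let $\Theta$ be the interval of levels $\theta>0$ for which $P(\theta)$ is feasible. Let $\Theta^*$ be the closed interval of real $\theta$ for which its dual is feasible. Each of them is found by two linear programs. The following procedure is the level method of [5, 6, 12, 14], run through all the levels.

**An algorithm for problem $P$**

**Step 0** Compute $\Theta$ and $\Theta^*$. If $\Theta=\emptyset$, STOP: $P$ is infeasible. If $\Theta\not\subseteq\Theta^*$, STOP: the supremum is $+\infty$. Otherwise, remove the exceptional level, if any, from the interior of $\Theta$. Perform Steps 1–3 for each of the one or two remaining open intervals $\Delta$.

**Step 1** Choose $\theta\in\Delta$, find an optimal basis $J_0$ of $P(\theta)$, and set $J=J_0$.

**Step 2** Compute $\Theta_J$. The function $f(x_J(\theta))$ has the form $\gamma_1\theta+\gamma_0+\gamma_{-1}/\theta$. Record its supremum on $\Theta_J$, and a maximum point if there is one.

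**Step 3** If the right end of $\Theta_J$ lies in $\Delta$, pivot as in Lemma 4.1 and GO TO Step 2. Otherwise return to $J_0$ and sweep to the left in the same way, until the left end of $\Delta$ is reached.

**Step 4** Return the largest recorded value, with a maximum point if one was recorded for that value.

If the algorithm passes Step 0, then $\Theta$ has nonempty interior by Lemma 2.1, and it is covered by the sets $\Theta_J$. These are finitely many and closed in $(0,+\infty)$, so the stability intervals already cover $\Theta$. By Lemma 4.1 the algorithm visits all of them. It is therefore correct with probability one.

**Example 4.1** *To illustrate the steps, take the unperturbed problem of [6, Example 2.1], which is not pseudoconcave:*

$$\max\ x_1-x_2+\frac{2x_1+7x_2+6}{x_1+x_2+1},\qquad x_1\ge0,\quad0\le x_2\le4,\quad x_1-x_2\le4 .$$

*Here $\Theta=[1,13]$ and the level $5/2$ is exceptional. The stability intervals are $[1,\frac52]$, $[\frac52,5]$ and $[5,13]$. On them the objective equals $8-\theta-\frac1\theta$, $\theta+1+\frac4\theta$ and $\frac{17}2(1-\frac1\theta)$, respectively. The largest recorded value is $102/13$, attained at $(8,4)$.*

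In rank three, the shadow on $\operatorname{span}\{h,c,d\}$ may have about $\sigma^{-2}$ vertices. The next lemma lets us bound the path of the algorithm by roughly the square root of this number.

**Lemma 4.2** *Let $h,c,d$ be linearly independent and let $0<\varepsilon\le1/2$. For $i=1,\dots,N$, let $x_i\in\mathbb R^n$, $\mu_i\in\mathbb R$ and*

$$g_i=(d^Tx_i+d_0)h+c-\mu_id,\qquad u_i=(g_i,-g_i^Tx_i),\qquad y_i=(x_i,1).$$

*If $u_i^Ty_j\le-\varepsilon\|u_i\|\|y_j\|$ for all $i\ne j$, then $N\le C\varepsilon^{-1/2}\ln(1/\varepsilon)$.*

**Proof** Let $d_1,h_1,c_1$ be obtained by orthonormalizing $d,h,c$ in this order, and put $z_i=d_1^Tx_i$. After dividing all the $g_i$ by one positive constant and redefining the $\mu_i$, we have

$$g_i=(z_i-z_0)h_1+\kappa c_1-\mu_id_1$$

for some constants $z_0$ and $\kappa\ne0$. Put $\zeta_i=h_1^Tx_i-\mu_i$ and $\omega_i=\|u_i\|\|y_i\|$. For $i\neq j$,

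$$(z_i-z_j)(\zeta_i-\zeta_j)=(g_i-g_j)^T(x_i-x_j)=-u_i^Ty_j-u_j^Ty_i\ge2\varepsilon\sqrt{\omega_i\omega_j}.\tag{4.1}$$

Moreover,

$$\|y_i\|\ge\max(1,|z_i|),\qquad\|u_i\|\ge|z_i-z_0|,\qquad|\zeta_i|\le\|u_i\|+\|y_i\|.\tag{4.2}$$

We first discard the indices with extreme norms. Let $U=\operatorname{span}\{h,c,d\}\times\mathbb R$, let $\hat u_i=u_i/\|u_i\|$, and let $\hat y_i$ be the projection of $y_i/\|y_i\|$ on $U$. These vectors satisfy the hypotheses of Lemma 3.1 with $k=3$. Put $R=8/\varepsilon^2$, and write $(x,t)$ for the points of $U$.

- If $\|y_i\|>R$, then $\hat y_i$ is within $1/R$ of the hyperplane $t=0$.
- If $\|u_i\|<1/R$, then $|z_i-z_0|<1/R$, so $\hat y_i$ is within $1/R$ of the hyperplane $d_1^Tx=z_0t$.
- If $\|y_i\|\le R$ and $\|u_i\|>R^2$, then $|z_i|\le R$, so $\hat u_i$ is within $1/R$ of the hyperplane $\operatorname{span}\{\kappa c_1-z_0h_1,\,d_1\}\times\mathbb R$.

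By Lemma 3.1 ii), each of these three classes has at most $C/\sqrt\varepsilon$ members.

For the remaining indices, $1\le\|y_i\|\le R$ and $1/R\le\|u_i\|\le R^2$. Order them by $z_i$. By (4.1) and (4.2), the three sequences $z_i$, $z_i-z_0$ and $\zeta_i$ are increasing, are bounded in modulus by $2R^2$, and have gaps at least $\varepsilon/(2R^3)$. So we can split the indices into at most $C\ln R$ runs of consecutive indices with the following property: in every run with more than one member, each sequence keeps a strict sign and its modulus varies by a factor of at most $2$.

Consider such a run. Let $D$ be the smallest of the numbers $|z_i|$, $|z_i-z_0|$ in it, and let $Z$ be the smallest $|\zeta_i|$. Along the run, $z_i$ varies by at most $D$ and $\zeta_i$ by at most $Z$. By (4.2), both $\|u_i\|$ and $\|y_i\|$ are at least $D$ and the larger is at least $Z/2$, so $\omega_i\ge DZ/2$. Hence (4.1) gives

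$$\frac{z_{i+1}-z_i}{D}+\frac{\zeta_{i+1}-\zeta_i}{Z}\ge2\sqrt\varepsilon .$$

The left-hand sides add up to at most $2$, so the run has at most $1+\varepsilon^{-1/2}$ members. □

**Theorem 4.1** *In the full model, fix any function (1.1) with $d\neq0$. With probability one, problem $P$ is solved by at most six linear programs and a sequence of pivots whose expected number is at most $CK\ln K$. If $\{h,c,d\}$ has rank at most two, the expected number of pivots is at most $CK$.*

**Proof** It remains to count the stability intervals when the rank is two or three. Fix $J$ with $|J|=n-1$. Let $E_J$ be the event that $\lambda_J(\theta)\ne0$ for some $\theta\in\Theta_J$. This event holds whenever $\Theta_J$ is a stability interval.

Let $\Theta_J'$ be the set of $\theta>0$ at which the components of $\lambda_J(\theta)$ have a positive sum and each is at least $\alpha$ times this sum. It is an interval and depends only on the rows in $J$. Let $E_J'$ be the event that $x_J(\theta)\in S$ for some $\theta\in\Theta_J'$. The map $T$ of Lemma 2.2 does not change $x_J(\cdot)$, so $T(E_J)\subseteq E'_J$.

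Now condition on the rows in $J$. The vectors $(x_J(\theta),1)$ lie in a half-plane, which we split into two quadrants. In each quadrant, the vectors with $\theta\in\Theta'_J$ are, up to positive factors, exactly the vectors $y^0+sy^1$ with $s\in\Sigma$. Here $y^0,y^1$ are orthonormal and $\Sigma\subseteq[-1,1]$ is an interval. Let $E_J''$ be the event that one of these vectors, say $y_J$, satisfies $v_j^Ty_J\le-\beta$ for all $j\notin J$. Apply Lemma 2.3 ii) in each quadrant, with $X_j=v_j^Ty^0$ and $Z_j=v_j^Ty^1$. Together with Lemma 2.2 this gives

$$\Pr(E_J)\le C\Pr(E_J'')+Cm\delta .$$

There are at most $m^{n-1}$ sets $J$. So the error terms and the failure of (2.2) contribute at most $C$ to the expected count.

Assume (2.2). For each $J$ satisfying $E_J''$, take the multipliers at the level corresponding to $y_J$, normalize their sum to $1$, and put $u_J=\sum_{i\in J}\lambda_iv_i$. Then $\|u_J\|\le4$, $\|y_J\|\le\sqrt2$ and $u_J^Ty_J=0$. As in (3.1), for two distinct such sets,

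$$u_J^Ty_{J'}\le-\alpha\beta\le-\varepsilon_0\|u_J\|\|y_{J'}\|.$$

In rank two, the $u_J$ lie in the three-dimensional space $\operatorname{span}\{h,c,d\}\times\mathbb R$, and Lemma 3.1 i) bounds their number by $C\varepsilon_0^{-1/2}\le CK$. In rank three, $u_J$ and $y_J$ are positive multiples of vectors of the form in Lemma 4.2, which bounds their number by $CK\ln K$. □

**Remark 4.1** *The exponent of $1/\sigma$ in Theorem 4.1 is sharp for this algorithm. Take the instance of Theorem 3.2 with $k=2$, and let $d=e_1$, $d_0=3$, $h=-d$, $c=\pm e_2$. Each set $J(p,q)$ counted in that proof has $n-1=3$ elements. It is the exact active set of a point at a positive level, and a positive combination of its rows lies in $\operatorname{span}\{c,d\}$. So it has a stability interval for one of the two signs of $c$. Hence, for a suitable sign, the expected number of stability intervals is at least a constant times $1/(\sigma\sqrt{\ln(1/\sigma)})$.*

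### 4.2 A fixed number of ratios

Now let $f$ be the sum of a linear function and $r$ linear ratios. Let $W$ be the span of the linear parts of all the affine functions involved, enlarged to a plane if its dimension is less than two. Its dimension $k$ is at most $2r+1$, and $f(x)$ depends only on $\pi x$.

**Theorem 4.2** *Fix $r\ge1$ and consider the full model. There is an algorithm which, with probability one whenever $S$ is nonempty and bounded, computes exactly the supremum of $f$ over the points of $S$ with positive denominators, and a maximum point if one exists. It solves one linear program. The expected number of further arithmetic operations, counted on the event that $S$ is nonempty and bounded, is at most $K^{k-1}$ times a polynomial in $m$ and $n$.*

**Proof** Maximizing a nonzero $g\in W$ over $S$ gives one shadow basis, with vertex $x^0$. By Lemma 2.1, the edges of the polytope $\pi S$ lift to edges of $S$. Since the graph of a polytope is connected, a search that tries the $n$ pivots at each shadow basis finds all of them. To test a feasible basis $I$, one decides whether some nonzero $g\in W$ satisfies $(A_I^T)^{-1}g\ge0$. This is a linear feasibility problem in the fixed dimension $k$.

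For each set $J$ obtained from a shadow basis by deleting at most $k-1$ indices, fix a vertex $x(J)$ whose basis is a shadow basis containing $J$. For each shadow basis $I$ and each chain $I=J_0\supset J_1\supset\dots\supset J_{k-1}$ with $|J_l|=n-l$, form the set

$$\operatorname{conv}\{x^0,x(J_0),\dots,x(J_{k-1})\}\subseteq S .$$

There are at most $n^{k-1}N_W$ such sets. Their projections cover $\pi S$, for two reasons. First, a polytope is the union of the pyramids over its facets with apex at any fixed one of its points, and this can be applied recursively to the facets. Second, by Lemma 2.1, every complete chain of proper faces of $\pi S$ lifts to a chain of faces of $S$ with active sets $J_0,\dots,J_{k-1}$ as above.

In barycentric coordinates, maximizing $f$ on one of these sets is a semialgebraic problem whose number of variables, number of constraints and degrees are bounded in terms of $r$. By quantifier elimination [3], it is solved exactly, in terms of roots of polynomials, with a number of arithmetic operations depending only on $r$. The same holds for comparing two optimal values.

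If the index sets are stored in a balanced search tree, the total work is at most $N_W$ times a polynomial in $m$ and $n$. Theorem 3.1 completes the proof. □

## 5 Conclusion

Under Gaussian perturbation of all the constraints, a sequential method for the sum of a linear and a linear fractional function does not need pseudoconcavity to be efficient. Dropping this assumption makes the problem NP-hard in the worst case, but it costs only a logarithmic factor in our bound on the expected number of pivots. The same technique determines the dependence on $\sigma$, up to logarithmic factors, of the size of shadows of any fixed dimension, including the planar shadows of the simplex method.

We have not determined the optimal dependence on $n$, nor the noise exponent when $n<2k$. Our bounds concern expectations, and they do not cover models in which some constraints, such as $x\ge0$, are left unperturbed.
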